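# Sharp Thresholds for Targeted Causal Effect Estimation With Low-Order Tests on Random DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted causal discovery saves work by using low-order independence tests to discard non-ancestors of the targets. We determine how far this can go on Erdős–Rényi DAGs. Let there be $n$ variables, and let the treatment have $x\log n$ parents in expectation. For $x<2$, marginal tests alone certify a valid adjustment set with high probability. For $x>2$, the least order of tests that can certify one is asymptotically $\kappa^*(x)\log n$, for an explicit function $\kappa^*$. We also find the fraction of variables kept by the best sound pruning rule of each logarithmic order. For $1<x<2$, marginal tests keep twice as many variables as there are ancestors, and tests of order $o(\log n)$ do no better. Finally, we give the average-case analysis of Sequential Non-Ancestor Pruning (SNAP) that its authors left open. SNAP uses $(1+o(1))n^2/2$ tests for $x<1/2$ and $n^{\Theta(\log n)}$ tests for $x>1/2$. In the first regime we compute the expected number of possible ancestors.

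## 1 INTRODUCTION

To estimate the effects of one treatment, we need an adjustment set and not a whole causal graph. Schubert et al. (2025) turn this observation into the SNAP algorithm. It runs conditional independence (CI) tests with growing conditioning sets, and after each round it discards variables that cannot be ancestors of the targets.

SNAP has the same worst-case bound as PC (Spirtes et al., 2000), yet it is much faster on random graphs, where marginal tests do nearly all of the pruning. Its authors leave the average-case complexity open, and give only a loose bound on the expected number of possible ancestors.

Behind these questions is one that concerns every algorithm. Tests with large conditioning sets are expensive and unreliable. How large do the conditioning sets have to be, on a typical graph, before we can discard the non-ancestors or certify an adjustment set?

We answer these questions for the Erdős–Rényi DAG with expected degree $c\log n$. Table 1 summarizes the results for a target with $x\log n$ expected parents.

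| Regime | Ancestors | Kept by SNAP(0) | Tests of SNAP($\infty$) | Least order that certifies adjustment |
|---|---|---|---|---|
| $0<x<1/2$ | $o(n)$ | $o(n)$ | $\sim n^2/2$ | $0$ |
| $1/2<x\le 1$ | $o(n)$ | $o(n)$ | $n^{\Theta(\log n)}$ | $0$ |
| $1<x<2$ | $\sim(x-1)n/c$ | $\sim 2(x-1)n/c$ | $n^{\Theta(\log n)}$ | $0$ |
| $x>2$ | $\sim(x-1)n/c$ | $n$ | $n^{\Theta(\log n)}$ | $\sim\kappa^*(x)\log n$ |

*Table 1: All entries hold with high probability. The number of ancestors is classical.*

Our contributions are:

- We find the sharp threshold for the order of tests that certifies an adjustment set, and an algorithm that attains it.
- We find which variables the best sound pruning rule keeps, for every order $O(\log n)$.
- We determine the average-case complexity of SNAP and the expected number of possible ancestors in sparse graphs.

## 2 PRELIMINARIES

We consider a causally sufficient DAG $D$ over $\mathbf V=\{1,\dots,n\}$ and oracle CI tests for a faithful distribution. We write $Pa$, $An$ and $De$ for parents, ancestors and descendants. A node is its own ancestor and descendant, and a *source* is a node without parents. The set $PossAn(T)$ consists of the nodes that are ancestors of $T$ in some Markov equivalent DAG.

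A walk is *open* given $\mathbf S$ if its colliders are in $\mathbf S$ and all its other nodes are outside $\mathbf S$, where each visit to a node is considered separately. Two nodes are d-connected given $\mathbf S$ iff an open walk joins them (Shachter, 1998). Otherwise we write $u\perp w\mid\mathbf S$. A node outside $\mathbf S$ is d-connected to itself.

The *order* of a test is $|\mathbf S|$. We write $D'\equiv_k D$ if two DAGs answer all tests of order at most $k$ in the same way.

**Definition 2.1.** The *order-$k$ possible ancestors* of $T$ are
$$\mathbf R_k(T)=\bigcup_{D'\equiv_k D}An_{D'}(T).$$

A pruning rule is *sound* if it keeps all ancestors of the target on every DAG. A sound rule with tests of order at most $k$ must keep $\mathbf R_k(T)$, and the best one keeps nothing else. For several targets the best rule keeps the union of these sets, so we consider a single target.

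**SNAP.** SNAP($k$) starts from the complete graph and runs levels $i=0,\dots,k$. At level $i$ it tests each remaining edge given the $i$-subsets of the neighbors of an endpoint, until it finds an independence. It then orients v-structures and discards the nodes with no possibly directed path to $T$. From level 2 on, the orientation step also tests the edges of an unshielded triple given its stored separating set. SNAP($\infty$) runs all levels and then applies Meek's rules. We count distinct tests.

We use three results of Schubert et al. (2025):

- The kept set contains $T$ and all possible ancestors of its members.
- The CPDAG of such a set is the induced subgraph of the full CPDAG.
- For maximum degree $d_{\max}\ge2$, SNAP($\infty$) uses $O(n^{d_{\max}+2})$ tests, as does PC.

**The random model.** Each edge $u\to v$ with $u<v$ is present independently with probability $p$. Algorithms do not know this ordering. The *position* of $v$ is $pv/\log n$, so a node at position $y$ has about $y\log n$ parents. Unless stated otherwise,
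$$\frac{pn}{\log n}\to c>0,\qquad \frac{pT}{\log n}\to x\in(0,c],\qquad \frac{k}{\log n}\to\kappa\in[0,\infty).$$
We write *w.h.p.* for "with probability tending to one" and *almost all* for "all but $o(n)$".

Define
$$h_\kappa(y)=\begin{cases}y-\kappa-\kappa\log(y/\kappa),&y>\kappa,\\0,&0\le y\le\kappa,\end{cases}$$
with $h_0(y)=y$. This function is continuous in $(\kappa,y)$, and it is nondecreasing and 1-Lipschitz in $y$. For $N\le n$ with $pN=y\log n$, Chernoff's bound and Stirling's formula give, uniformly in $N$,
$$P(\mathrm{Bin}(N,p)\le k)=n^{-h_\kappa(y)+o(1)}.\tag{1}$$
Throughout the paper,
$$a=\max(x-1,0),\qquad h=h_\kappa(a).$$

## 3 THE LIMITS OF LOW-ORDER TESTS

We first describe what tests of order $k$ can certify in any DAG, and then turn to random DAGs. All proofs are in App. A.

### 3.1 Certifying an Adjustment Set

**Definition 3.1.** A node $w\ne T$ is *separable* if $w\perp T\mid\mathbf S$ for some $\mathbf S$ with $|\mathbf S|\le k$. For $v\neq T$, we write $v\preceq T$ if
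$$w\perp T\mid\mathbf S\ \Longrightarrow\ w\perp v\mid\mathbf S$$
for all $\mathbf S\subseteq\mathbf V\setminus\{v,T\}$ with $|\mathbf S|\le k$ and all $w\notin\mathbf S\cup\{T\}$. We call $v$ a *twin* of $T$ if $v\preceq T$ and $T\preceq v$.

Taking $w=v$ shows that $v\preceq T$ forces $v$ to be inseparable. Among the non-descendants, the relation singles out exactly the nodes that could be parents.

**Lemma 3.1.** Every parent $v$ of $T$ satisfies $v\preceq T$. Conversely, if $v\preceq T$ and $v\notin De(T)$, then adding the edge $v\to T$ gives a DAG $D'\equiv_k D$.

> **Algorithm 1** Adjustment from tests of order $k$
> 1. Run all tests of order at most $k$.
> 2. Set $\mathbf Z\leftarrow\{v: v\preceq T\}$.
> 3. If $T$ has a twin, return "undecided". Otherwise return $\mathbf Z$.

**Lemma 3.2.** If Algorithm 1 returns $\mathbf Z$, then $Pa(T)\subseteq\mathbf Z\subseteq\mathbf V\setminus De(T)$ in every DAG $D'\equiv_k D$.

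Hence $T$ has no effect on the members of $\mathbf Z$, and $\mathbf Z$ satisfies the back-door criterion (Pearl, 2009) for every other outcome. This guarantee does not depend on the random model.

### 3.2 The Thresholds

Our main result states that Algorithm 1 succeeds at the lowest order at which any method can.

**Theorem 3.1.**

(i) If $h<1$, then w.h.p. Algorithm 1 returns an adjustment set.

(ii) If $h>1$, then for any given outcome $Y>T$, w.h.p. there are Markov equivalent DAGs $D_1,D_2\equiv_k D$ with no common valid adjustment set for $(T,Y)$. The effect of $T$ on $Y$ is not identifiable from their CPDAG.

Since $h_0(a)=a$, marginal tests suffice for $x<2$. For $x>2$, the threshold order is $\kappa^*(x)\log n$, where $\kappa^*(x)$ is the unique solution in $(0,x-1)$ of
$$\kappa\Big(1+\log\frac{x-1}{\kappa}\Big)=x-2.$$
For example, $\kappa^*(3)\approx0.37$ and $\kappa^*(5)\approx1.53$. Part (i) with a large $\kappa$ shows that the true CPDAG identifies the effect w.h.p. The obstacle in part (ii) is therefore the order of the tests alone.

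The same exponent governs pruning.

**Theorem 3.2.**

(i) If $h<1$, then w.h.p. $\mathbf R_k(T)$ differs in $o(n)$ nodes from the set of nodes at positions at most $a+h$. In particular,
$$\frac{|\mathbf R_k(T)|}{n}\to\frac{a+h_\kappa(a)}{c}\quad\text{in probability.}$$

(ii) If $h>1$, then w.h.p. $\mathbf R_k(T)$ contains every non-descendant of $T$.

The ancestors make up a fraction $a/c$ of the nodes. For $x>1$, pruning almost all non-ancestors is thus possible exactly when $\kappa\ge x-1$. Certifying an adjustment set needs a strictly lower order.

**Corollary 3.1.** Let $k=o(\log n)$. For $1<x<2$, SNAP(0), SNAP($k$) and the best sound rule of order $k$ all keep $(2+o(1))|An(T)|$ nodes w.h.p. For $x>2$, w.h.p. none of them discards a non-descendant of $T$, and SNAP(0) discards nothing.

Intuitively, the ancestors of $T$ fill the positions up to $a$. Just after them there are about $n^{1-h}$ non-ancestors with at most $k$ parents. Each is separated from $T$ by its parents, which exposes its descendants as non-ancestors. The number of these descendants grows by a factor $n$ per unit of position, so they cover almost everything after position $a+h$. If $h>1$, there are no such nodes. The main work is to show that no other choice of separating sets does better.

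### 3.3 Average-Case Complexity Analysis

Let $d=pn$ and $\mu=pT$, and let $\mathbf K$ be the set kept by SNAP(0). Define
$$f(s)=\exp(e^{-s}-e^{-d}),\qquad q(s)=\exp(1-s-e^{-s}),$$
$$\mathcal M[\varphi]=\varphi(\mu)+\int_0^\mu e^{\mu-s}\varphi(s)\,ds.$$
The next theorem includes graphs of constant expected degree.

**Theorem 3.3.** Let $d=O(\log n)$ be bounded away from zero, and let $\mu\le x\log n$ for a constant $x<1/2$. Then, uniformly in $T$,
$$E|An(T)|\sim e^\mu,\qquad E|PossAn(T)|\sim\mathcal M[1+q(f-1)],\qquad E|\mathbf K|\sim\mathcal M[f].$$
Moreover, w.h.p. SNAP($k$) keeps exactly $\mathbf K$ for every $k$.

As $\mu\to\infty$, the ratios of these expectations tend to $1:(3-e/2):(e-1)$. In this limit, marginal tests keep only about 4.7% more nodes than there are possible ancestors.

**Theorem 3.4.**

(i) Under the conditions of Theorem 3.3, SNAP($\infty$) uses $(1+o(1))n^2/2$ tests w.h.p.

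(ii) If $x>1/2$, it uses $n^{\Theta(\log n)}$ tests w.h.p. The same holds for PC if $c>1/2$.

For $x<1/2<c$, SNAP is therefore quadratic while PC is superpolynomial. Algorithm 1 extends the quadratic range to four times as many parents.

**Corollary 3.2.** Let $x<2$ and fix an outcome $Y$. W.h.p., $\binom n2$ marginal tests and at most $3n$ further tests determine $Pa(T)$, $De(T)$ and, if $Y\in De(T)$, the optimal adjustment set of Henckel et al. (2022).

The $3n$ further tests can have high order.

## 4 RELATED WORK

Textor et al. (2015) describe the DAGs that are compatible with given marginal independences. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) treat tests up to order $k$. The relation $\preceq$ is closely related to the incompatibility relation of Wienöbst and Liśkiewicz, and Lemma 3.1 is a one-edge counterpart of their representation theorem. These works characterize the information in low-order tests for a given graph. We determine how much of it a typical graph has.

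The random model goes back to Barak and Erdős (1984). Simon et al. (1993) and Pittel and Tungol (2001) analyze reachability in it. The transition at $x=1$ is due to Pittel and Tungol, and the use of geometric waiting times in Lemma A.5 comes from this literature. Burghart (2026) studies ancestries in a different random DAG model. Our thresholds at $x=1/2$ and $h=1$ concern d-separation, which these works do not consider.

Several papers study causal discovery on random graphs. Katz et al. (2019) bound the size of equivalence classes, and Sondhi and Shojaie (2019) use small conditioning sets when long paths carry little dependence. Reisach et al. (2026) observe that counting relatives reveals much of the causal order in random DAGs. Bleile et al. (2026) use marginal independences in score-based learning. We are not aware of an earlier sharp threshold for the order of tests.

Franquesa Monés et al. (2026) learn the CPDAG with $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique. Their tests condition on whole ancestral sets, and Theorem 3.1 shows that tests of unbounded order cannot be avoided for $x>2$. The last step of Corollary 3.2 follows the projection idea of LOAD (Schubert et al., 2026).

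## 5 COMPARISON WITH PUBLISHED EXPERIMENTS

For constant $d$, put $z=e^{-d}$. Averaging Theorem 3.3 over a uniformly random target gives
$$E|PossAn(T)|\to\frac{e^d}{d}\Big(3-z-\tfrac12(1+z)^2e^{1-z}\Big),\qquad E|\mathbf K|\to\frac{e^d}{d}\big(e^{1-z}-1\big).$$
For $d=3$, the limits are $10.21$ and $10.62$. Four targets therefore have at most about $40.8$ expected possible ancestors in the limit.

Schubert et al. (2025) report averages that rise from $19.64$ at $n=50$ to $33.78$ at $n=300$, where their analytic estimate is $240.8$. They also find that orders 1 and 2 add little to order 0 at this degree. Both findings agree with Theorem 3.3. Their generator caps the degree at 10, so this is only a consistency check. We ran no new experiments.

## 6 CONCLUSIONS

On random DAGs, the single exponent $h_\kappa(a)$ determines how much tests of order $\kappa\log n$ can prune and whether they can certify an adjustment set. Marginal tests suffice far beyond the density at which SNAP and PC stop being polynomial.

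Our results are asymptotic and assume oracle tests. They do not bound the sample size needed to detect weak dependences. The lower bounds concern methods that are sound on every DAG, and we do not treat the critical cases $x=1/2$ and $h=1$. It remains open whether the optimal order for $x>2$ can be attained with polynomially many tests.

## References

- Barak, A. B. and Erdős, P. (1984). On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods*.
- Bleile, F., Lumpp, S. and Drton, M. (2026). NOTREKS: Marginal independence in score-based structure learning. arXiv:2611.24015.
- Burghart, F. (2026). Ancestries in random $d$-DAGs. arXiv:2606.30475.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
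- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*
- Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B*.
- Katz, D., Shanmugam, K., Squires, C. and Uhler, C. (2019). Size of interventional Markov equivalence classes in random DAG models. *AISTATS*.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.
- Pearl, J. (2009). *Causality*. Cambridge University Press.
- Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. *UAI*.
- Pittel, B. and Tungol, R. (2001). A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms*.
- Reisach, A. G., Chambaz, A., Blanchard, G. and Weichwald, S. (2026). A topological sorting criterion for random causal directed acyclic graphs. arXiv:2605.06288.
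- Schubert, M., Claassen, T. and Magliacane, S. (2025). SNAP: Sequential non-ancestor pruning for targeted causal effect estimation with an unknown graph. *AISTATS*.
- Schubert, M., Claassen, T. and Magliacane, S. (2026). Local causal discovery for statistically efficient causal inference. *AISTATS*.
- Shachter, R. D. (1998). Bayes-Ball: The rational pastime. *UAI*.
- Simon, K., Crippa, D. and Collenberg, F. (1993). On the distribution of the transitive closure in a random acyclic digraph. *ESA*.
- Sondhi, A. and Shojaie, A. (2019). The reduced PC-algorithm: Improved causal structure learning in large random networks. *JMLR*.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Textor, J., Idelberger, A. and Liśkiewicz, M. (2015). Learning from pairwise marginal independencies. *UAI*.
- Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal d-separators. Technical report, UCLA.
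- Wienöbst, M. and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.

## A PROOFS

### A.1 Facts About d-Separation

The first lemma is a standard collider argument; see Wienöbst and Liśkiewicz (2020).

**Lemma A.1.** Let $w\perp T\mid\mathbf S$, and let $v\notin\mathbf S$ be d-connected to both $w$ and $T$ given $\mathbf S$. Then every open walk from $w$ to $v$ ends with an arrowhead at $v$, and $v\notin An(T)$.

*Proof.* If such a walk ended with a tail, appending an open walk from $v$ to $T$ would connect $w$ to $T$. By symmetry, open walks from $T$ to $v$ also end with an arrowhead.

A directed path from $v$ to $T$ would therefore not be open, so it would have a first node $s\in\mathbf S$. Then the walk $w\cdots\to v\to\cdots\to s\leftarrow\cdots\leftarrow v\leftarrow\cdots T$ would be open, a contradiction. ∎

**Lemma A.2.** Let $w\perp T\mid\mathbf S$ with $|\mathbf S|\le k$. Then $\mathbf S$ contains every inseparable parent of $w$. It also contains every inseparable parent of every child $z\in An(T)$ of $w$.

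*Proof.* Suppose that such a parent $u$ is outside $\mathbf S$. In the first case, $w\leftarrow u$ is open. In the second case, a directed path from $z$ to $T$ has a first node $s\in\mathbf S$, since $w\perp T\mid\mathbf S$. Then $w\to z\to\cdots\to s\leftarrow\cdots\leftarrow z\leftarrow u$ is open. Both walks end with a tail at $u$, contradicting Lemma A.1. ∎

**Lemma A.3.** If $v\ne T$ and $v\not\preceq T$, then a directed path, possibly of length zero, leads from a separable node to $v$, and all its nodes after the first lie outside $An(T)$.

*Proof.* Take $w$ and $\mathbf S$ that violate Definition 3.1, and an open walk from $w$ to $v$. Let $u$ be the last node on the walk with $u\notin\mathbf S$ and $u\perp T\mid\mathbf S$.

Every later node outside $\mathbf S$ is d-connected to both $u$ and $T$. By Lemma A.1, it is entered with an arrowhead and lies outside $An(T)$. A collider after $u$ would be followed by a node outside $\mathbf S$ that is entered with a tail. So there is no such collider, and the rest of the walk is the required path. ∎

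**Lemma A.4.** The set $\mathbf K$ kept by SNAP(0) consists of the nodes whose source ancestors all lie in $An(T)$.

*Proof.* Let $Src(v)$ be the set of source ancestors of $v$. After the marginal tests, $u$ and $v$ are adjacent iff $Src(u)\cap Src(v)\neq\emptyset$. Their edge receives an arrowhead at $u$ iff some third node is adjacent to $u$ but not to $v$. This happens iff $Src(u)\not\subseteq Src(v)$, since a source in the difference is such a node. Hence $v$ has a possibly directed path to $T$ iff $Src(v)\subseteq Src(T)$. ∎

We also use two properties of separability.

- *Monotonicity.* A node that is inseparable in a subgraph containing $T$ is inseparable in $D$, because open walks stay open.
- *Locality.* If $\mathbf S$ separates $w$ from $T$, then so does $\mathbf S\cap An(\{w,T\})$ (Tian et al., 1998). So the separability of $w$ is determined by the edges whose heads are in $An(T)$ or are at most $w$.

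### A.2 Proofs for Lemmas 3.1 and 3.2

*Proof for Lemma 3.1.* If $v$ is a parent of $T$, every open walk to $v$ extends along $v\to T$. This gives the first claim.

For the converse, let $\mathbf N=\mathbf V\setminus De(T)$, which is the same set in $D$ and $D'$. Every edge between $\mathbf N$ and $De(T)$ points into $De(T)$. Every d-connection in $D$ holds in $D'$.

Now let two nodes be d-connected in $D'$ given $\mathbf S$, with $|\mathbf S|\le k$. Choose an open walk between them that uses the new edge as few times as possible. Suppose that it uses this edge, and read the walk in a direction in which it passes from $v$ to $T$. Then $v\notin\mathbf S$.

Consider the maximal stretch of the walk inside $\mathbf N$ that ends at this visit to $v$, and let $w$ be its first node. Either $w$ starts the walk, or the walk reaches $w$ through an edge pointing out of $w$. In both cases $w\notin\mathbf S$.

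The stretch is open in $D$ given $\mathbf S_0=\mathbf S\cap\mathbf N$. Since $v\preceq T$, there is also a walk from $w$ to $T$ in $D$ that is open given $\mathbf S_0$. Stop it at its first visit to $T$. It cannot enter $De(T)\setminus\{T\}$, since it would then have to follow directed edges and could never reach $T$. So it stays in $\mathbf N$ until it enters $T$ with an arrowhead.

Substitute this walk for the stretch and the new edge. The visits to $w$ and $T$ keep their collider status, so the result is open given $\mathbf S$. It uses the new edge fewer times, a contradiction. ∎

*Proof for Lemma 3.2.* The relation $\preceq$ is the same in all $D'\equiv_k D$, so Lemma 3.1 gives $Pa_{D'}(T)\subseteq\mathbf Z$.

Let $v\in\mathbf Z$. Since $T\not\preceq v$, there are $w$ and $\mathbf S$ with $|\mathbf S|\le k$, $w\perp v\mid\mathbf S$ and $w\not\perp T\mid\mathbf S$. Also $T\not\perp v\mid\mathbf S$, since $v$ is inseparable. Lemma A.1, applied in $D'$ with $v$ and $T$ exchanged, gives $T\notin An_{D'}(v)$. ∎

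### A.3 Exploring the Random DAG

To *grow* a set, we offer it nodes one at a time, in decreasing or in increasing order. An offered node joins if it is adjacent to a current member. We only grow sets through pairs of nodes that have not been examined before. We omit roundings that do not affect the asymptotics.

**Lemma A.5.** Let $\tau$ be the number of offers needed to grow from $m_0\ge1$ to $m$ members. For every $s>0$,
$$P\big(p\tau>\log(m/m_0)+pm+1+s\big)\le 2/s^2.$$

*Proof.* With $j$ members, the waiting time is geometric with success probability $1-e^{-\lambda}$ for some $\lambda\ge jp$. Its mean is at most $1+1/(jp)$. Its variance is $(2\sinh(\lambda/2))^{-2}\le(jp)^{-2}$. These times are independent, so summing over $j$ and applying Chebyshev's inequality gives the claim. ∎

Write $\mathbf A=An(T)$. Counting directed paths gives
$$E|\mathbf A\cap[u,T]|\le(1+p)^{T-u}.\tag{2}$$

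**Lemma A.6.** W.h.p., $\mathbf A$ differs in $o(n)$ nodes from the set of nodes at positions at most $a$. Given $\mathbf A$ and the edges into $\mathbf A$, the potential edges into $\mathbf V\setminus\mathbf A$ are present independently with probability $p$.

*Proof.* By (2), the expected number of ancestors after position $a+\varepsilon$ is $o(n)$ for each $\varepsilon>0$.

If $a>0$, grow $\{T\}$ in decreasing order. By Lemma A.5, w.h.p. it has $n/\sqrt{\log n}$ members by position $a-o(1)$. From then on, each offered node joins with probability $1-o(1)$.

For the last claim, the event that $\mathbf A$ equals a given set depends only on the potential edges into that set. ∎

**Lemma A.7.** Fix $\alpha\in(0,1)$ and $\delta>0$. Suppose that $u\ne T$ has position at least $\alpha+\kappa+\delta$, and that $T$ has position at least $1-\alpha+\kappa+\delta$. Then $u$ is inseparable with probability $1-o(1)$, uniformly in $u$.

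*Proof.* Put $m=\lceil(\kappa+\delta/4)\log n\rceil$, and reveal the parents of $u$ and $T$. W.h.p., $u$ has parents $u_1,\dots,u_m$ at positions at least $\alpha+\delta/2$, and $T$ has parents $t_1,\dots,t_m$ at positions at least $1-\alpha+\delta/2$. The nodes $u$ and $T$ are adjacent or share a parent with probability at most $p+np^2=o(1)$. So we may assume that these $2m+2$ nodes are distinct. Mark them as used.

In round $i=1,\dots,m$, do the following.

1. Grow $\{u_i\}$ to $n^\alpha$ members, offering unused earlier nodes in decreasing order. Mark the members as used.
2. Grow $\{t_i\}$ to $n^{1-\alpha}$ members in the same way.
3. Find an unused node before position $\delta/4$ with an edge into each of the two sets, and mark it as used.

The round fails if the offers in step 1 or 2 reach position $\delta/4$, or if step 3 finds no node.

Every examined pair has its head in $\{u,T\}$ or in a grown set, and the grown sets are disjoint. So no pair is examined twice. In total, only $o(1/p)$ nodes are used.

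Given the past, steps 1 and 2 succeed with probability $1-o(1)$ by Lemma A.5. Step 3 has $\Omega(n)$ independent candidates, each suitable with probability $(1-o(1))p^2n$. Since $p^2n^2\to\infty$, it also succeeds with probability $1-o(1)$.

By Markov's inequality, w.h.p. $(1-o(1))m>k$ rounds succeed. They give internally disjoint collider-free paths between $u$ and $T$, and $k$ nodes cannot block all of them. ∎

The next lemma is the key estimate. It bounds the number of separable nodes over all choices of separating sets.

**Lemma A.8.** Let $\kappa<a$. For every $\varepsilon>0$, w.h.p. at most $n^{1-h+\varepsilon}$ nodes are separable. In particular, if $h>1$, then w.h.p. no node is separable.

*Proof.* **Step 1: a large set of inseparable ancestors.** Fix $0<\delta<(a-\kappa)/4$ and an integer $M>\kappa/\delta$. Call a node *heavy* if it is in $\mathbf A$ and has at least $\delta\log n$ inseparable parents.

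W.h.p., all degrees are $O(\log n)$. Since $n^5p^6\to0$, w.h.p. no two nodes share three parents. Any $M$ heavy nodes then have at least $M\delta\log n-M^2>k$ inseparable parents in total. By Lemma A.2,

> (∗) a separable node has at most $k$ inseparable parents and fewer than $M$ heavy children.

We use the following observation. Suppose that almost all nodes in a fixed interval of positions of length $\ell$ have some property. Then almost all later nodes have $(\ell-o(1))\log n$ parents in the interval with this property. Likewise, almost all earlier nodes have that many such children. Indeed, the binomial numbers of neighbors in the interval are concentrated, and the exceptional nodes meet only $o(n\log n)$ edges.

We now obtain the following in turn, w.h.p.

1. Almost all nodes after position $\kappa$ are inseparable. This follows from Lemma A.7 with arbitrarily small constants, and Markov's inequality.
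2. Almost all nodes at positions in $(\kappa+2\delta,a)$ are heavy, by the observation and Lemma A.6.
3. Almost all nodes before position $\kappa+2\delta$ have at least $M$ heavy children, and so are inseparable by (∗).
4. Almost all nodes at positions in $(2\delta,a)$ are both inseparable and heavy.

Thus the set $\mathbf J$ of inseparable heavy nodes satisfies $p|\mathbf J|\ge(a-3\delta)\log n$ w.h.p.

**Step 2: the exceptional nodes.** Split $\mathbf V\setminus\{T\}$ into residue classes modulo a large constant $L$. Let $D_j$ be obtained from $D$ by deleting class $j$. This is a random DAG with the same $p$, in which the position of $T$ tends to $(1-1/L)x$.

Choose $L$ large and $\delta$ small, and apply Step 1 to each $D_j$. W.h.p., the following event $E_j$ holds for every $j$: no two nodes of $D_j$ share three parents, and its set $\mathbf J_j$ satisfies $p|\mathbf J_j|\ge(a-\varepsilon/2)\log n$.

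Condition on a graph $D_j$ that satisfies $E_j$, and let $w$ be in class $j$. By monotonicity and Lemma A.2, if $w$ is separable in $D$, then it has at most $k$ parents and fewer than $M$ children in $\mathbf J_j$.

The potential edges at $w$ are independent of $D_j$. These two counts are therefore independent binomials. Their means are $\lambda_1\log n$ and $\lambda_2\log n$, with $\lambda_1+\lambda_2\ge a-\varepsilon/2$. By (1), $w$ is separable with conditional probability at most
$$n^{-h_\kappa(\lambda_1)-\lambda_2+o(1)}\le n^{-h_\kappa(\lambda_1+\lambda_2)+o(1)}\le n^{-h+\varepsilon/2+o(1)},$$
because $h_\kappa$ is nondecreasing and 1-Lipschitz. Markov's inequality in each of the $L$ classes completes the proof. ∎

For $h<1$, fix $\varepsilon>0$ with $a+h+6\varepsilon<x$. This is possible because $x=a+1$ when $x>1$, while $a=h=0$ when $x\le1$. Put $b=a+h+4\varepsilon$. Let $\mathbf W$ be the set of nodes at positions in $(a,a+\varepsilon]$ with at most $k$ parents. For all nodes $w<v$, the local Markov property and the openness of directed paths give
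$$w\perp v\mid Pa(w)\iff w\notin An(v).\tag{3}$$

**Lemma A.9.** If $h<1$, then w.h.p. almost all nodes after position $b$ are descendants of $\mathbf W\setminus\mathbf A$.

*Proof.* Condition on a typical $\mathbf A$ and on the edges into it, as in Lemma A.6. There are $\Omega(n)$ nodes outside $\mathbf A$ at positions in $(a,a+\varepsilon]$. By (1), they belong to $\mathbf W$ independently, each with probability at least $n^{-h-\varepsilon-o(1)}$. So $|\mathbf W\setminus\mathbf A|\ge n^{1-h-2\varepsilon}$ w.h.p.

Grow this set in increasing order, offering the nodes outside $\mathbf A$ after position $a+\varepsilon$. Only $o(n)$ nodes are skipped. By Lemma A.5, w.h.p. the set has at least $n/\sqrt{\log n}$ members by position $a+h+3\varepsilon+o(1)<b$. From then on, each offered node joins with probability $1-o(1)$. ∎

### A.4 Proof for Theorem 3.1

**Part (i).** We show that w.h.p. $T$ has no twin. Define
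$$\sigma(v)=\mathbf W\cap An(v),\qquad \mathbf Q(v)=\{u\in\mathbf L:\sigma(u)\subseteq\sigma(v)\},$$
where $\mathbf L$ is the set of nodes after position $b$ and before $T$. Then $|\mathbf L|=\Omega(n)$. By Lemma A.9, $|\mathbf Q(T)|=o(n)$ w.h.p. By (3), every twin $v$ after position $a+\varepsilon$ satisfies $\sigma(v)=\sigma(T)$. We exclude three kinds of twins.

*Case 1: $v$ is a proper descendant of $T$.* The set $\sigma$ can only grow along a directed path. So some child of $T$ has the same set $\sigma$ as $T$, and this child has no parent in $\mathbf L\setminus\mathbf Q(T)$. Given a typical graph on $\{1,\dots,T\}$, the expected number of such children is at most $np(1-p)^{\Omega(n)}=o(1)$.

*Case 2: $v\notin De(T)$ lies after position $a+\varepsilon$.* Put $\gamma=(x-b)/2$. W.h.p., $T$ has at least $\gamma\log n$ parents in $\mathbf L$, and all of them lie in $\mathbf Q(T)$.

For $u\ne T$, let $\mathbf Q^-(u)$ be the set $\mathbf Q(u)$ computed after deleting $T$. These sets are independent of $Pa(T)$. Deleting $T$ does not change the ancestors of $v$ or of the nodes in $\mathbf L$, so $\mathbf Q^-(v)=\mathbf Q(T)$.

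Choose $\eta>0$ with $\gamma\log(\gamma/(e\eta))\ge2$. If $p|\mathbf Q^-(u)|\le\eta\log n$, then the conditional probability that $T$ has at least $\gamma\log n$ parents in $\mathbf Q^-(u)$ is at most
$$(e\eta/\gamma)^{\gamma\log n}\le n^{-2}.$$
A union bound over $u$ excludes this case, since $p|\mathbf Q(T)|=o(\log n)$.

*Case 3: $v$ has position at most $a+\varepsilon$.* By Lemma A.5, w.h.p. $T$ has at least $n^{x-a-3\varepsilon}$ ancestors after position $a+2\varepsilon$. Condition on the graph after this position.

Consider a node $w$ at a position in $(a+\varepsilon,a+2\varepsilon]$. It has at most $k$ parents with probability at least $n^{-h-2\varepsilon-o(1)}$. It has a child among those ancestors with probability at least $n^{x-a-3\varepsilon-1}$. All these events are independent, since they depend on disjoint sets of pairs.

So w.h.p. at least $n^{x-a-h-6\varepsilon}$ nodes $w$ have both properties. This exceeds the maximum degree, so for every $v$ one of them is not a child of $v$. For this node, $w\perp v\mid Pa(w)$ and $w\not\perp T\mid Pa(w)$. Hence $T\not\preceq v$.

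**Part (ii).** Put $v=T-1$. By passing to subsequences, we may assume that the position of $Y$ converges. Its limit is at least $x$, and $h>1$ implies $\kappa<a$. By Lemma A.8, w.h.p. no node is separable from $v$, from $T$, or from $Y$. The implication in Definition 3.1 is then vacuous for each of these three targets.

By Lemma 3.1, we may add, one at a time, all edges $u\to v$ with $u<v$, all edges $u\to T$ with $u<T$, and the edge $v\to Y$. Call the result $D_1$, so that $D_1\equiv_k D$.

In $D_1$ we have $Pa(T)=Pa(v)\cup\{v\}$. Reversing $v\to T$ therefore gives a Markov equivalent DAG $D_2$ (Chickering, 1995).

Every valid adjustment set in $D_1$ contains $v$, because of the path $T\leftarrow v\to Y$. No valid set in $D_2$ contains $v$, because of the path $T\to v\to Y$. In their CPDAG, a possibly directed path from $T$ to $Y$ starts with an undirected edge, so the effect is not identifiable (Perković, 2020). ∎

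### A.5 Proofs for Theorem 3.2 and Corollary 3.1

**Upper bound in part (i).** First let $\kappa<a$. By Lemmas A.7 and A.9, almost every node $v$ after position $b$ is inseparable and descends from some $w\in\mathbf W\setminus\mathbf A$. With $\mathbf S=Pa(w)$, (3) and inseparability give
$$w\perp T\mid\mathbf S,\qquad w\not\perp v\mid\mathbf S,\qquad v\not\perp T\mid\mathbf S.$$
These statements hold in every $D'\equiv_k D$, so Lemma A.1 gives $v\notin\mathbf R_k(T)$. Letting $\varepsilon\to0$ proves the bound.

If $\kappa\ge a>0$, use that $\mathbf R_k(T)$ shrinks as $k$ grows, and that $h_{\kappa'}(a)\to0$ as $\kappa'\uparrow a$. If $a=0$, then $\mathbf R_k(T)\subseteq\mathbf K$, and Lemmas A.4 and A.9 with $k=0$ give $|\mathbf K|=o(n)$.

**Lower bound in part (i).** If $h=0$, the bound follows from $\mathbf A\subseteq\mathbf R_k(T)$. Otherwise $\kappa<a$. Fix $0<\varepsilon<h/3$ and put $y=a+h-3\varepsilon$.

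Let $\mathbf B$ consist of the first $\lfloor n^{1-h+\varepsilon}\rfloor$ separable nodes, or of all of them if there are fewer. By Lemma A.8, w.h.p. $\mathbf B$ contains every separable node.

Condition on a typical $\mathbf A$ and on the edges into it. Let $\mathbf N$ be the set of nodes outside $\mathbf A$ at positions at most $y$. Then $p|\mathbf N|=(h-3\varepsilon+o(1))\log n$.

By locality, the event $w\in\mathbf B$ now depends only on edges with heads at most $w$. It is thus independent of the number of directed paths that start at $w$ and continue inside $\mathbf N$. This number, including the path of length zero, has expectation at most $(1+p)^{|\mathbf N|}$. The expected number of nodes reached from $\mathbf B$ by such paths is therefore at most
$$n^{1-h+\varepsilon}\,n^{h-3\varepsilon+o(1)}=o(n).$$

By Lemma A.3, w.h.p. almost every node $v$ at a position at most $y$ satisfies $v\preceq T$. These nodes precede $T$, so Lemma 3.1 places them in $\mathbf R_k(T)$. Letting $\varepsilon\to0$ proves the bound.

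**Part (ii).** By Lemma A.8, w.h.p. no node is separable. Then $v\preceq T$ for all $v\ne T$, and Lemma 3.1 applies to every non-descendant. ∎

*Proof for Corollary 3.1.* The set kept by SNAP($k$) lies between $\mathbf R_k(T)$ and $\mathbf K$. For $1<x<2$, Theorem 3.2 gives $|\mathbf R_k(T)|=(2a/c+o(1))n$. Lemmas A.4 and A.9 with $k=0$ give the same upper bound for $|\mathbf K|$. Lemma A.6 gives $|\mathbf A|=(a/c+o(1))n$.

For $x>2$, apply Theorem 3.2(ii). Since no node is separable, every source lies in $\mathbf A$, and so $\mathbf K=\mathbf V$. ∎

### A.6 Proof for Theorem 3.3

Fix $x<x'<1/2$ and put $m=n^{x'}$.

**Moments.** We expose $\mathbf K$ in two passes. First, grow $\{T\}$ in decreasing order to obtain $\mathbf A$. With $j$ members, the next node joins with probability at most $pj$.

Second, scan the nodes outside $\mathbf A$ in increasing order. By Lemma A.4, such a node $v$ joins iff it has a parent and all its parents have joined. If there are $j\le m$ members, of which $r$ precede $v$, this has probability at most
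$$pr(1-p)^{v-1-r}\le2pj\,e^{-pv}.$$

Suppose that a counter $j$ increases by one with probability at most $\lambda j$. Then the expectation of $j(j+1)\cdots(j+s-1)$ grows by a factor of at most $1+s\lambda$. Over both passes, the rates $\lambda$ sum to at most $\mu+O(1)$. So the counter, stopped once it exceeds $m$, has $s$th moment $O(e^{s\mu})$ for every fixed $s$.

Taking $s$ large shows that $P(|\mathbf K|>m)=O(n^{-3})$. It follows that $E|\mathbf K|^2=O(e^{2\mu})$.

**The kept graph is a tree.** While there are at most $m$ members, a node joins through two or more edges with probability at most $(pm)^2$. Since $np^2m^2\to0$, the following event $\mathcal T$ holds w.h.p.: each node of $\mathbf A\setminus\{T\}$ has exactly one child in $\mathbf A$, and each node of $\mathbf K\setminus\mathbf A$ has exactly one parent. On $\mathcal T$, the skeleton of $D[\mathbf K]$ is a tree.

Call a node *simple* if each of its ancestors has at most one parent. In a DAG whose skeleton is a tree, an edge is undirected in the CPDAG iff its head is simple. Indeed, v-structures and Meek's first rule orient all other edges, and the simple descendants of a source can be re-rooted at any of them. On $\mathcal T$, the set $PossAn(T)$ thus consists of $\mathbf A$ and the simple nodes of $\mathbf K$.

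For $u\in\mathbf A$, let $H(u)$ count $u$ and the nodes reached from $u$ by directed paths whose later nodes lie outside $\mathbf A$ and have exactly one parent. On $\mathcal T$,
$$|\mathbf K|=\sum_{u\in\mathbf A}H(u),\qquad |PossAn(T)|=\sum_{u\in\mathbf A}\Big(1+1_{\{u\text{ simple}\}}(H(u)-1)\Big).\tag{4}$$
All four expressions are always at most $|\mathbf K|$. By the Cauchy–Schwarz inequality, the complement of $\mathcal T$ contributes $o(e^\mu)$ to their expectations.

**Expectations.** Given $\mathbf A$ and the edges into it, with $|\mathbf A|\le m$, counting paths shows that $H(u)$ has mean
$$\prod_{v>u,\ v\notin\mathbf A}\big(1+p(1-p)^{v-2}\big)=f(pu)+o(1).$$

Next, let $J_u=|\mathbf A\cap[u,T]|$. The moment calculation for the first pass gives $EJ_u^2=O(e^{2p(T-u)})$. Hence, for $u<T$,
$$EJ_u-EJ_{u+1}=P(u\in\mathbf A)=pEJ_{u+1}-O\big(p^2e^{2p(T-u)}\big).$$
Solving this recursion gives $EJ_u=(1+p)^{T-u}(1-O(pe^\mu))$. Thus $P(u\in\mathbf A)\sim pe^{p(T-u)}$.

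Finally, let $q_u$ be the probability that $u$ is simple. Then
$$q_u=(1-p)^{u-1}+p(1-p)^{u-2}\sum_{w<u}q_w,$$
and so
$$q_u=(1-p)^{u-1}\prod_{w<u}\big(1+p(1-p)^{w-2}\big)=q(pu)+o(1).$$
Being simple depends on edges with heads at most $u$, while membership in $\mathbf A$ depends on edges with tails at least $u$. These two events are therefore independent. Substituting in (4) and passing from sums to integrals gives the three formulas. All error terms are uniform in $T$.

**Higher orders.** On $\mathcal T$, two non-adjacent nodes of $\mathbf K$ are separated by the empty set or by one neighbor of an endpoint. So level 1 finds the true skeleton of $D[\mathbf K]$, and from then on exactly its v-structures are oriented. No node of $\mathbf K\setminus\mathbf A$ is a collider. Each of them therefore has an undirected path to $\mathbf A$ and is kept. ∎

### A.7 Proof for Theorem 3.4

**Part (i).** We work on the event that $\mathcal T$ holds and $|\mathbf K|\le m$. Level 0 uses $\binom n2$ tests. Level 1 and the orientation steps use $O(m^3)=o(n^2)$ distinct tests. The remaining levels use at most $m\sum_{v\in\mathbf K}2^{\deg(v)}$ tests, with degrees taken in $D[\mathbf K]$.

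Let $C_v$ be the number of children of $v$ that have no other parent. For $v\in\mathbf K$,
$$\deg(v)\le1+C_v+|Pa(v)|\,1_{\{v\le T\}}.$$
The count $C_v$ is a sum of independent indicators with total mean at most one, and it is independent of $Pa(v)$. So $E2^{C_v}\le e$, and $E2^{|Pa(v)|}\le e^\mu$ for $v\le T$. The remaining levels thus use $O(mne^\mu)=o(n^2)$ tests in expectation on our event. Markov's inequality gives the claim.

**Part (ii).** The upper bound follows from the worst-case bound, since w.h.p. all degrees are $O(\log n)$.

For the lower bound, put $\delta=\min\{(x-1/2)/4,\,1/2\}$ and $k=\lfloor\delta\log n\rfloor$. Let $\mathbf I$ consist of the $\lfloor\delta\log n/p\rfloor$ nodes just before $T$. By Lemma A.7 with $\alpha=1/2$, each node of $\mathbf I$ is separable with probability at most some $\xi=o(1)$. We may assume that $\xi\ge1/\log n$.

Being an ancestor is an increasing event in the edges, and being separable is a decreasing event. By Harris's inequality (Harris, 1960), they are nonpositively correlated. With (2), the expected number of separable ancestors in $\mathbf I$ is at most $\xi n^\delta$.

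On the other hand, Lemma A.5 shows that w.h.p. $\mathbf I$ contains at least $\sqrt\xi\,n^\delta$ ancestors. So w.h.p. $T$ has more than $n^{\delta/2}$ inseparable ancestors.

SNAP never discards these nodes, and they remain adjacent to $T$ throughout level $k$. At that level, it tests $T$ against one of them given every $k$-subset of the others. This takes $n^{\Omega(\log n)}$ tests. The same argument with $T=n$ applies to PC. ∎

### A.8 Proof for Corollary 3.2

By Theorem 3.1 with $k=0$, the marginal tests w.h.p. give a set $\mathbf Z$ with $Pa(T)\subseteq\mathbf Z\subseteq\mathbf N$, where $\mathbf N=\mathbf V\setminus De(T)$. The local Markov property and faithfulness give
$$Pa(T)=\{z\in\mathbf Z:z\not\perp T\mid\mathbf Z\setminus\{z\}\},\qquad \mathbf N=Pa(T)\cup\{v:v\perp T\mid Pa(T)\}.$$

Let $Y\in De(T)$. The optimal adjustment set consists of the nodes of $\mathbf N$ that are parents of a node other than $T$ on a directed path from $T$ to $Y$. We claim that these are exactly the nodes $v\in\mathbf N$ with
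$$v\not\perp Y\mid(\mathbf N\cup\{T\})\setminus\{v\}.$$

Each such parent has an open directed path to $Y$. Conversely, take an open walk from $v$ to $Y$, and consider its last node in $\mathbf N\cup\{T\}$. The next edge points out of this node, so the node is not conditioned on and must be $v$. The rest of the walk has no collider. It is therefore a directed path to $Y$ through proper descendants of $T$, which proves the claim.

Each of the three sets is found with at most $n$ tests. ∎
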